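\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\dv}{\operatorname{div}}
\def\R{\mathbb{R}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\bB{\mathbf{B}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title[Optimal control. The exact range of existence]{The exact range of existence for $L^2$-regularized optimal control of smooth, quasilinear elliptic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal control problems with an $L^2$ Tikhonov term under the state equation $-\dv[A(\nabla y)]+a(\nabla y)+by=f(u)+h(x)$. The maps $A$ and $a$ are smooth and Lipschitz, $A$ is strongly monotone, $b$ is large enough, and $f$ is bounded and continuous. We determine exactly which equations admit an optimal control for every bounded source $h$ and every state cost $F(x,y)$ of class $C^{1,\alpha}$ in $y$. When Cesari's convexity condition fails, the answer is given by the second and third derivatives of $a$. It depends neither on $A$ nor on the domain, and it changes at $\alpha=1/2$. A saddle-shaped gradient term restores existence for every $f$; a monkey saddle does so if and only if $\alpha>1/2$; flatter saddles do not. Whenever the criterion fails we construct a problem without solutions. In the most delicate case, the construction rests on a Cantor-type set of positive measure.
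\end{abstract}
\maketitle

\section{Introduction}
Our subject is the optimal control problem
\begin{equation}\label{problem}
\hbox{Minimize in }u\in L^2(\Omega):\quad E(u)=\int_\Omega F(x,y_u)\,dx+\frac M2\int_\Omega u^2\,dx,
\end{equation}
where $M>0$, and the state $y_u\in H^1_0(\Omega)$ solves
\begin{equation}\label{state}
\cN(y)\equiv-\dv[A(\nabla y)]+a(\nabla y)+by=f(u)+h\hbox{ in }\Omega.
\end{equation}
Equations of this form are examined by Pedregal in \cite{pedregal}, mainly under a Tikhonov term involving $\nabla u$. That paper gives existence results for $a\equiv0$, and turns to relaxation when $a$ does not vanish. It also points out that, under the weaker regularization in \eqref{problem}, existence cannot be expected in general if $f$ is non-linear. We want to find out precisely how far existence extends to \eqref{problem}. The gradient term turns out to play a favorable role: once convexity is lost, existence for all data is possible \emph{only} if $a$ is non-linear.

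The following hypotheses are in force throughout.
\begin{enumerate}
\item $\Omega\subset\R^N$, $N\ge2$, is a smooth, bounded domain.
\item $A:\R^N\to\R^N$ and $a:\R^N\to\R$ are of class $C^4$, $DA$ is bounded, and
$$
DA(\xi)\eta\cdot\eta\ge\lambda|\eta|^2,\quad |Da|\le L,\quad b\ge\frac{L^2}{2\lambda},\quad\lambda>0.
$$
The map $A$ need not be a gradient, and $a\equiv0$, $b=0$ is allowed.
\item $f:\R\to\R$ is continuous, $m\equiv\sup|f|<\infty$, and $h\in L^\infty(\Omega)$.
\item $F$ belongs to the class $\cF_\alpha$ for some $0<\alpha\le1$. This means that $F$ is measurable in $x$ and $C^1$ in $y$, that $F(\cdot,0)$ and $F_y(\cdot,0)$ are bounded, and that $F_y(x,\cdot)$ is $\alpha$-H\"older on bounded intervals, uniformly in $x$.
\end{enumerate}

The lack of convexity is recorded by the Hamiltonian
$$
H(c)=\max_{u\in\R}\Big\{cf(u)-\frac{u^2}2\Big\}.
$$
Let $U(c)$ be the compact set of maximizers, and put
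$$
\Sigma=\{c\in\R: f(U(c))\hbox{ is not connected}\}.
$$
Since $U(0)=\{0\}$, we have $0\notin\Sigma$. The set $\Sigma$ is empty exactly when $\{(f(u),t):t\ge u^2/2\}$ is convex, which is the classical sufficient condition for existence \cite{cesari}.

\begin{definition}
A pair $(c,\xi)\in\Sigma\times\R^N$ is quadratically unstable if $cD^2a(\xi)$ has a negative eigenvalue. It is cubically unstable if $D^2a(\xi)=0$ and $D^3a(\xi)\ne0$. In all other cases it is stable.
\end{definition}

Each state equation falls into exactly one of the three situations in our main result.

\begin{theorem}\label{main}
Let $\Omega$, $A$, $a$, $b$, and $f$ be as above.
\begin{enumerate}
\item Suppose all pairs in $\Sigma\times\R^N$ are quadratically unstable. Then \eqref{problem} has an optimal solution for all $M$, $h$, and $F\in\cF_\alpha$, $\alpha>0$.
\item Suppose no pair is stable, and some pair is cubically unstable. Then \eqref{problem} has an optimal solution for all $M$, $h$, and $F\in\cF_\alpha$, $\alpha>1/2$. For each $M$, there are $h$ and $F\in\cF_{1/2}$ for which it has none.
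\item Suppose some pair is stable. Then there is $h$ such that, for every small enough $M$, one can find $y_d\in C(\overline\Omega)$ for which \eqref{problem}, with $F=\frac12|y-y_d(x)|^2$, has no optimal solution.
\end{enumerate}
\end{theorem}

If $a\equiv0$ every pair is stable, so Cesari's condition cannot be weakened for the monotone equations considered here, even for quadratic tracking. If $D^2a$ is everywhere indefinite, as for $a(\xi)=\sqrt{1+\xi_1^2}-\sqrt{1+\xi_2^2}$, it can be dropped altogether. Our examples of non-existence use the freedom to choose $h$ and to let $F$ depend on $x$. We do not claim necessity for $h=0$ and costs independent of $x$.

Existence without convexity is usually proved by showing that an optimal relaxed control is an ordinary one. For semilinear elliptic equations this was done by Lou \cite{lou} through the maximum principle; see also \cite{lou2}. The closest precedents for our positive results are the bang-bang theorems of Mazari, Nadin and Privat \cite{mnp} and of Mazari \cite{mazari} for bilinear problems, where highly oscillatory perturbations supported in the singular set give a sign to the second variation. Mazari-Fouquer and Nadin \cite{mn} localize second-order conditions by related means for semilinear parabolic equations. Ferreri, Mazari-Fouquer and Prunier \cite{fmp} obtain the bang-bang property by recasting bilinear problems in Hamilton--Jacobi form, that is, with a gradient term. Our use of quadratic instability is a variant of this idea, whose ancestor for ODEs is Kelley's test \cite{kelley}. What is new, as far as we know, is the converse for every admissible $(\Omega,A,a,b,f)$, together with the cubic alternative and its sharp exponent $1/2$.

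Section \ref{relaxed} sets up the relaxed problem. Theorem \ref{main} is the combination of Theorem \ref{existence}, on existence, with the examples in Theorems \ref{flat} and \ref{semi}. Dividing $E$ by $M$, we take $M=1$ from now on.

\section{The state equation and the relaxed problem}\label{relaxed}
Let $\mathcal V=\{v\in L^\infty(\Omega):|v|\le m\}$.

\begin{lemma}\label{regularity}
For $v\in\mathcal V$, the equation $\cN(y)=v+h$ has a unique solution $y[v]\in H^1_0(\Omega)$. These solutions form a bounded set in $W^{2,q}(\Omega)$ for each $q<\infty$, and $v\mapsto y[v]$ is continuous from the weak-$*$ topology of $\mathcal V$ into $C^1(\overline\Omega)$.
\end{lemma}
\begin{proof}
The inequality
\begin{equation}\label{coercive}
\lambda|\eta|^2-L|\eta||t|+bt^2\ge\frac\lambda2|\eta|^2
\end{equation}
shows that the Lipschitz map $\cN:H^1_0\to H^{-1}$ is strongly monotone, hence invertible. The solutions are uniformly bounded in $L^\infty$ (\cite{gt}, Theorem 8.15), and then in some $C^{1,\gamma}(\overline\Omega)$, by the global gradient estimate for bounded solutions of uniformly elliptic, quasilinear equations with natural growth (\cite{lieberman}, Theorem 1). Difference quotients give $y\in H^2(\Omega)$. Thus $DA(\nabla y):D^2y$ is uniformly bounded, with uniformly H\"older coefficients, and the $W^{2,q}$ bound follows from \cite{gt}, Theorems 9.13 and 9.15. Compactness in $C^1(\overline\Omega)$ and uniqueness yield the last assertion.
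\end{proof}

In particular, gradients of states never oscillate, and only the control has to be relaxed. Given $\bar v,v\in\mathcal V$, we always write
$$
\bar y=y[\bar v],\quad z=y[v]-\bar y,\quad w=v-\bar v.
$$
Then
\begin{equation}\label{secant}
\cL z\equiv-\dv(\bB\nabla z)+\beta\cdot\nabla z+bz=w,
\end{equation}
with
$$
\bB=\int_0^1DA(\nabla\bar y+t\nabla z)\,dt,\quad\beta=\int_0^1Da(\nabla\bar y+t\nabla z)\,dt.
$$
These coefficients are bounded in every $W^{1,q}$, $q<\infty$, uniformly in $v$. For $2\le q<\infty$, both $\cL$ and its adjoint $\cL^*$ are isomorphisms from $W^{2,q}\cap H^1_0$ onto $L^q$, and
\begin{equation}\label{cz}
\|\zeta\|_{W^{2,q}}\le C\|\cL\zeta\|_{L^q},\quad\|\zeta\|_{W^{2,q}}\le C\|\cL^*\zeta\|_{L^q}.
\end{equation}
Indeed, in non-divergence form, \cite{gt}, Theorem 9.13, gives \eqref{cz} with an extra term $C\|\zeta\|_{W^{1,q_1}}$, for any $q_1>q$. For $q_1$ close to $q$, this term is removed by interpolation and the $H^1$ bound coming from \eqref{coercive}. The method of continuity, starting at $-\lambda\Delta+b$, gives surjectivity. Here and below, constants never depend on $v$.

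The function $H$ is convex and $m$-Lipschitz, and $\partial H(c)$ is the convex hull of $f(U(c))$. In particular, $\Sigma$ is countable. The conjugate $G=H^*$ is non-negative, and it is the closed convex envelope of the lower semicontinuous function $G_0(v)=\min\{u^2/2:f(u)=v\}$. For $v\in\partial H(c)$ we have $G(v)=cv-H(c)$, so that
\begin{equation}\label{contact}
G(v)=G_0(v)\quad\hbox{if and only if}\quad v\in f(U(c)).
\end{equation}
The relaxed problem is
$$
\hbox{Minimize in }v\in\mathcal V:\quad J(v)=\int_\Omega[F(x,y[v])+G(v)]\,dx.
$$
It has a minimizer, by Lemma \ref{regularity} and convexity of $G$, and $J(f(u))\le E(u)$ for every $u$. On the set where $G(v)=G_0(v)<\infty$, one of the two values $u=\pm\sqrt{2G(v)}$ satisfies $f(u)=v$. Preferring the positive sign, we obtain on that set a measurable $u$ with
\begin{equation}\label{selection}
f(u)=v,\quad u^2/2=G(v).
\end{equation}

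Both halves of the paper rest on one identity. Let $J(\bar v)<\infty$, and let $\bar\cL$ be the operator in \eqref{secant} for $v=\bar v$. Define the adjoint state by
$$
\bar\cL^*p=-F_y(x,\bar y),\quad p\in H^1_0(\Omega).
$$
It belongs to every $W^{2,q}$, $q<\infty$. Introduce the remainders
\begin{gather*}
R_F=F(x,\bar y+z)-F(x,\bar y)-F_y(x,\bar y)z,\\
R_a=a(\nabla\bar y+\nabla z)-a(\nabla\bar y)-Da(\nabla\bar y)\cdot\nabla z,
\end{gather*}
and likewise $R_A$. They obey $|R_F|\le C|z|^{1+\alpha}$ and $|R_a|+|R_A|\le C|\nabla z|^2$. Testing $\bar\cL z-\dv R_A+R_a=w$ with $p$, we find
\begin{equation}\label{identity}
J(v)-J(\bar v)=\int_\Omega[\cD+R_F+pR_a+\nabla p\cdot R_A]\,dx,\quad\cD=G(v)-G(\bar v)-pw.
\end{equation}

If $\bar v$ is a minimizer, apply \eqref{identity} to $\bar v+tw$. The remainders contribute $O(t^{1+\alpha})$, so convexity of $G$ gives $\int_\Omega\cD\,dx\ge0$ for every $v$. When $v$ is the right derivative $H'_+(p)$, this says that the non-negative function $G(\bar v)+H(p)-p\bar v$ has non-positive integral. Therefore
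\begin{equation}\label{pmp}
\bar v\in\partial H(p)\hbox{ a.e.},\quad\hbox{and}\quad\cD=G(v)+H(p)-pv\ge0\hbox{ for all }v.
\end{equation}

\section{Unstable gradient terms}
By \eqref{contact} and \eqref{pmp}, a relaxed minimizer can fail to come from an ordinary control only on the singular sets
$$
S_c=\{x\in\Omega:p(x)=c,\ \bar v(x)\in\operatorname{int}\partial H(c)\},\quad c\in\Sigma.
$$
Small perturbations supported there have $\cD=0$, so the sign of \eqref{identity} should be decided by $cR_a$. The difficulty is that $S_c$ is merely measurable, and $z$ cannot be confined to it. To detect a cubic term, the tail of $z$ has to be made small.

\begin{proposition}\label{necessary}
Let $\bar v$ minimize $J$, with $F\in\cF_\alpha$, and let $c\in\Sigma$. For a.e.\ $x\in S_c$, the pair $(c,\nabla\bar y(x))$ is not quadratically unstable. If $\alpha>1/2$, it is not cubically unstable either.
\end{proposition}
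\begin{proof}
Otherwise there are $\delta>0$ and a set $T\subset S_c$ of positive measure on which $[\bar v-\delta,\bar v+\delta]\subset\partial H(c)$, and on which one of the two excluded instabilities holds throughout. Put $n=2$ in the quadratic case and $n=3$ in the cubic case. Then $2+2\alpha>n$.

The maps $\nabla p$ and $D^2a(\nabla\bar y)$ belong to $W^{1,q}$ for $q>N$, so they are differentiable a.e. Place the origin at a density point of $T$, belonging to $T$, where both are differentiable. Since $\nabla p=0$ a.e.\ in $T$, we have $\nabla p(x)=o(|x|)$. In the same way, $D^2a(\nabla\bar y(x))=o(|x|)$ if $n=3$. Set
$$
\xi_0=\nabla\bar y(0),\quad Q(\eta)=\frac c{n!}D^na(\xi_0)[\eta,\dots,\eta],\quad\cL_0=-DA(\xi_0):D^2.
$$
Taylor's formula gives, for every $\epsilon>0$ and all $x\in\Omega$,
\begin{equation}\label{taylor}
|pR_a+\nabla p\cdot R_A-Q(\nabla z)|\le(\epsilon|x|^{n-2}+C_\epsilon|x|^2)|\nabla z|^2+C|\nabla z|^{n+1}.
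\end{equation}
For $n=3$ we have used that $pD^3a(\nabla\bar y)$ is $3/4$-H\"older, and that $|x|^{3/4}|\nabla z|^3\le|x|^{3/2}|\nabla z|^2+|\nabla z|^4$.

There is a vector $e$ with $Q(e)<0$; for $n=3$ this is because $Q$ is odd and not zero. Hence there is $\phi\in C_c^\infty(B_1)$ with
$$
\int_{B_1}Q(\nabla\phi)\,dX<0,\quad|\cL_0\phi|\le\delta/2.
$$
It suffices to take a small positive multiple of $\chi(X)\theta(ke\cdot X)$, where $\chi\ge0$ is a cut-off function, $\theta$ is smooth and periodic with $(\theta')^n$ of positive mean, and $k$ is large.

For small $r$, let $T_r=B_1\cap r^{-1}T$, and let $\ell_r$ be the orthogonal projection in $L^2(T_r)$ of $\cL_0\phi$ onto affine functions. Since $|B_1\setminus T_r|\to0$, and $\cL_0\phi$ is orthogonal to affine functions in $L^2(B_1)$, we have $\ell_r\to0$ uniformly in $B_1$. Thus
$$
W_r=\mathbf 1_{T_r}(\cL_0\phi-\ell_r)
$$
is orthogonal to affine functions, $|W_r|\le\delta$, and $W_r\to\cL_0\phi$ in $L^2$. Take $w(x)=W_r(x/r)$. Then $v=\bar v+w\in\partial H(p)$ a.e., so $v\in\mathcal V$ and $\cD=0$.

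The function $Z_r(X)=r^{-2}z(rX)$ solves
\begin{equation}\label{rescaled}
-\dv(\bB(rX)\nabla Z_r)+r\beta(rX)\cdot\nabla Z_r+r^2bZ_r=W_r\hbox{ in }r^{-1}\Omega.
\end{equation}
We claim that, with norms taken over $r^{-1}\Omega$ and for each $1<s\le2$,
\begin{equation}\label{claims}
\|Z_r\|_{L^s}+\big\||X|\nabla Z_r\big\|_{L^2}+\|\nabla Z_r\|_{L^\infty}\le C,\quad\|\nabla Z_r-\nabla\phi\|_{L^2}\to0.
\end{equation}
For $g\in L^{s'}(\Omega)$, solve $\cL^*\zeta=g$. Subtracting from $\zeta$ a suitable affine function, and using Poincar\'e's inequality in $B_r$ and \eqref{cz}, we get
$$
\Big|\int_\Omega zg\,dx\Big|=\Big|\int_{B_r}w\zeta\,dx\Big|\le Cr^2\|w\|_{L^s}\|D^2\zeta\|_{L^{s'}}\le Cr^{2+N/s}\|g\|_{L^{s'}}.
$$
This is the bound in $L^s$. Testing \eqref{rescaled} with $|X|^2Z_r$, and noting that $r|X|$ is bounded, gives
$$
\lambda\big\||X|\nabla Z_r\big\|_{L^2}^2\le C\big\||X|\nabla Z_r\big\|_{L^2}\|Z_r\|_{L^2}+C\|Z_r\|_{L^2},
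$$
whence the weighted bound. By Lemma \ref{regularity}, $z\to0$ in $C^1(\overline\Omega)$, so $\bB(rX)\to DA(\xi_0)$ uniformly in $B_1$. Testing \eqref{rescaled} with $Z_r-\phi$ and using \eqref{coercive}, we obtain
$$
\frac\lambda2\|\nabla(Z_r-\phi)\|_{L^2}^2\le o(1)\big(\|Z_r-\phi\|_{L^2}+\|\nabla(Z_r-\phi)\|_{L^2}\big),
$$
which proves the convergence. Finally, \eqref{cz} with $q=2N$ and Morrey's inequality bound the $1/2$-H\"older seminorm of $\nabla Z_r$. Together with the bound in $L^2$, this bounds $\nabla Z_r$ in $L^\infty$.

By \eqref{claims}, the integral of $|R_F|$ is $O(r^{N+2+2\alpha})$, and that of the right-hand side of \eqref{taylor} is at most $C\epsilon r^{N+n}+C_\epsilon r^{N+4}+Cr^{N+n+1}$. Consequently, \eqref{identity} yields
$$
\lim_{r\to0}\frac{J(v)-J(\bar v)}{r^{N+n}}=\int_{B_1}Q(\nabla\phi)\,dX<0,
$$
contrary to the minimality of $\bar v$.
\end{proof}

\begin{theorem}\label{existence}
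Let $F\in\cF_\alpha$. Problem \eqref{problem} admits optimal solutions if all pairs are quadratically unstable, and also if $\alpha>1/2$ and no pair is stable.
\end{theorem}
\begin{proof}
Let $\bar v$ minimize $J$. By Proposition \ref{necessary}, the countably many sets $S_c$ are null. The endpoints of $\partial H(c)$ always belong to $f(U(c))$, so \eqref{pmp} gives $\bar v\in f(U(p))$ a.e. By \eqref{contact} and \eqref{selection}, there is a control $\bar u$ with $E(\bar u)=J(\bar v)$. For any other $u$, we have $J(\bar v)\le J(f(u))\le E(u)$.
\end{proof}

\section{Flat gradient terms}\label{sectionflat}
We turn to the examples. Fix a pair $(c,\xi_0)\in\Sigma\times\R^N$ which is not quadratically unstable. There are three cases, and we attach exponents $n$ and $s$ to each:
\begin{enumerate}
\item[(a)] $D^2a(\xi_0)=0$ and $D^3a(\xi_0)\ne0$: $n=3$, $s=3/2$.
\item[(b)] $D^2a(\xi_0)=0$ and $D^3a(\xi_0)=0$: $n=4$, $s=2$.
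\item[(c)] $cD^2a(\xi_0)$ is positive semidefinite and not zero: $n=3$, $s=2$. We choose orthonormal coordinates in which $e_1$ is an eigenvector with positive eigenvalue.
\end{enumerate}
We first describe a construction common to the three, and then finish (a) and (b). Since nothing is known about the shape of $a$ away from $\xi_0$, the main task is to certify that a prescribed relaxed control is a \emph{global} minimizer.

Let $d$ be the distance to $\partial\Omega$, and $\Omega_t=\{x\in\Omega:d>t\}$. Take $\delta>0$ so small that $d$ is smooth in $\overline\Omega\setminus\Omega_{2\delta}$, and $\Omega_{2\delta}\ne\emptyset$. Put
\begin{equation}\label{defp}
\sigma=(1-d/\delta)_+,\quad p_0=1-\sigma^3,\quad p=c\,p_0\,(1+P(x_1)).
\end{equation}
In cases (a) and (b), $P\equiv0$. In case (c), $P\ge0$ is the $C^2$ function given by Lemma \ref{cantor} below. In all cases $p\in C^2(\overline\Omega)$, $p/c>0$ in $\Omega$, and $S=\{p=c\}$ has positive measure. On $\partial\Omega$ we have $p=0$ and $\nabla p\ne0$, so we can fix $\tau\in(0,1)$ with
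\begin{equation}\label{collar}
|\nabla p|\ge\tau\hbox{ in }\Omega\setminus\Omega_{5\tau}.
\end{equation}
Choose $\bar y\in C^\infty_c(\Omega)$ equal to $\xi_0\cdot x$ in $\Omega_\tau$, and $v_*\in\partial H(c)\setminus f(U(c))$. Let $\bar v=v_*$ in $S$, and $\bar v=H'_+(p)$ elsewhere. The data of the example are
\begin{equation}\label{data}
h=\cN(\bar y)-\bar v,\quad F(x,y)=K|y-\bar y(x)|^s-(\bar\cL^*p)(x)\,(y-\bar y(x)),
\end{equation}
with $K$ large. Then $h\in L^\infty(\Omega)$, $F\in\cF_{s-1}$, $\bar y=y[\bar v]$, $p$ is the adjoint state, and \eqref{pmp} holds. When $s=2$, $F$ differs by a function of $x$ from $K|y-y_d|^2$, where $y_d=\bar y-\bar\cL^*p/(2K)$ is continuous. This is the cost in Theorem \ref{main}(3), with $M=1/(2K)$. Neither $h$ nor any of the constants below depends on $K$.

\begin{lemma}\label{reduction}
If $\bar v$ is the only minimizer of $J$, then \eqref{problem} has no optimal solution.
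\end{lemma}
\begin{proof}
Off $S$ we have $\bar v\in f(U(p))$, and we define $u_j$ there by \eqref{selection}, independently of $j$. In $S$, let $u_j$ alternate between two points of $U(c)$ whose images are the endpoints of $\partial H(c)$, in such a way that $f(u_j)$ converges weakly-$*$ to $v_*$. Since $u_j^2/2=cf(u_j)-H(c)$ in $S$, Lemma \ref{regularity} gives $E(u_j)\to J(\bar v)$. An optimal $u$ would then satisfy $J(f(u))\le E(u)\le J(\bar v)$. Hence $f(u)=\bar v$ and $u^2/2=G(\bar v)$ a.e., which contradicts \eqref{contact} in $S$.
\end{proof}

From now on, $v\in\mathcal V$ is arbitrary with $J(v)<\infty$. In \eqref{identity}, we expand $a$ around $\xi_0$ in $\Omega_{5\tau}$, and use \eqref{collar} in the rest of $\Omega$. As $\nabla z$ is uniformly bounded, the outcome is
\begin{align}
J(v)-J(\bar v)\ge{}&\int_\Omega[\cD+K|z|^s+\kappa|\partial_1z|^2]\,dx\nonumber\\
&-C\int_\Omega|\nabla p||\nabla z|^2\,dx-C\int_{\Omega_{5\tau}}|\nabla z|^n\,dx,\label{lower}
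\end{align}
where $\kappa=0$ in cases (a) and (b), and $\kappa>0$ in case (c). The two negative terms must be absorbed. We will use the seminorm
$$
[z]^2=\int_{\Omega_{4\tau}}\int_{\Omega_{4\tau}}\frac{|z(x)-z(x')|^2}{|x-x'|^{N+1}}\,dx'\,dx.
$$
The last term in \eqref{lower} is handled by a pointwise interpolation argument in the style of \cite{ms}.

\begin{lemma}\label{interpolation}
We have
$$
\int_{\Omega_\tau}|\nabla z|^{2s}\,dx\le C\int_\Omega|z|^s\,dx,\quad\int_{\Omega_{5\tau}}|\nabla z|^3\,dx\le C[z]^2.
$$
\end{lemma}
\begin{proof}
Because $\bar y$ is smooth, $DA(\nabla y[v]):D^2z$ is uniformly bounded, and its coefficients are uniformly H\"older. The local maximum principle and the interior $W^{2,q}$ estimate (\cite{gt}, Theorems 9.20 and 9.11) give, after scaling,
$$
|\nabla z(x)|\le Cr^{-N-1}\int_{B_r(x)}|z-\mu|\,dx'+Cr
$$
for $x\in\Omega_\tau$, $0<r\le\tau$, and $\mu\in\R$. Where $\nabla z(x)\ne0$, take $r=\epsilon_0|\nabla z(x)|$, with $\epsilon_0$ small and fixed. Then
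$$
|\nabla z(x)|^2\le Cr^{-N}\int_{B_r(x)}|z-\mu|\,dx'.
$$
For $\mu=0$, the Hardy--Littlewood maximal theorem yields the first inequality. For $\mu=z(x)$ and $x\in\Omega_{5\tau}$, the Cauchy--Schwarz inequality gives
$$
|\nabla z(x)|^4\le Cr\int_{\Omega_{4\tau}}\frac{|z(x)-z(x')|^2}{|x-x'|^{N+1}}\,dx'.
$$
Divide by $|\nabla z(x)|$ and integrate.
\end{proof}

For the other negative term, we need to extract some coercivity from $\cD$, although $G$ may have many affine pieces. This is possible wherever $p$ is not stationary. The next inequality is a local relative of the $L^1$ growth estimates known for bang-bang controls (see \cite{cww}).

\begin{lemma}\label{switch}
Let $O\subset\Omega$ be open, with $\partial_ep\ge\omega>0$ in $O$ for a unit vector $e$. If $\psi$ is Lipschitz in $\overline O$ and vanishes on $\partial O$, then
$$
\Big(\int_O\psi w\,dx\Big)^2\le\frac{8m}\omega\int_O\cD\,dx\int_O|\psi||\nabla\psi|\,dx.
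$$
\end{lemma}
\begin{proof}
From \eqref{pmp}, together with $G(v)\ge(p+\psi)v-H(p+\psi)$ and $H(p-\psi)\ge H(p)-\psi\bar v$, we get
$$
\psi w\le\cD+H(p+\psi)+H(p-\psi)-2H(p)=\cD+\Phi_p(p,\psi).
$$
Here $\Phi(p,\psi)=\Gamma(p+\psi)+\Gamma(p-\psi)-2\Gamma(p)$, and $\Gamma'=H$. We have $\Phi_p\ge0$, $|\Phi_\psi|\le2m|\psi|$, and $\Phi(p,0)=0$. The integral of $\partial_e[\Phi(p,\psi)]$ over $O$ therefore vanishes, and
$$
\omega\int_O\Phi_p\,dx\le\int_O\Phi_p\,\partial_ep\,dx=-\int_O\Phi_\psi\,\partial_e\psi\,dx\le2m\int_O|\psi||\nabla\psi|\,dx.
$$
Replacing $\psi$ by $t\psi$, we find for all real $t$ that
$$
t\int_O\psi w\,dx\le\int_O\cD\,dx+\frac{2mt^2}\omega\int_O|\psi||\nabla\psi|\,dx.
$$
The assertion is the corresponding discriminant inequality.
\end{proof}

\begin{lemma}\label{weighted}
For every $\eta>0$ there is $C_\eta$ such that
$$
\int_\Omega|\nabla p||\nabla z|^2\,dx\le\eta\int_\Omega\cD\,dx+C_\eta\int_\Omega z^2\,dx+C_\eta[z]^2.
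$$
In cases (a) and (b), the last term can be omitted.
\end{lemma}
\begin{proof}
Let $B=B_r(x_0)$, with $x_0\in\Omega$ and $r\le1$, and suppose that
\begin{equation}\label{goodball}
|\nabla p-\nabla p(x_0)|\le\omega\equiv\frac12|\nabla p(x_0)|\hbox{ in }B\cap\Omega,\quad\omega>0.
\end{equation}
Let $\mu\in\R$, with $\mu=0$ unless $B\subset\Omega$. Test \eqref{secant} with $\psi=\chi^2(z-\mu)$, where $\chi$ is a standard cut-off function between $\frac12B$ and $B$. Writing
$$
X=\int_\Omega\chi^2|\nabla z|^2\,dx,\quad Y=r^{-2}\int_{B\cap\Omega}|z-\mu|^2\,dx,
$$
we have $\int|\psi||\nabla\psi|\,dx\le Cr(X+Y)$. Lemma \ref{switch}, with $e$ the direction of $\nabla p(x_0)$, leads to
$$
\lambda X\le C\sqrt{XY}+CY+C\int_{B\cap\Omega}z^2\,dx+C\Big(\frac r\omega\int_{B\cap\Omega}\cD\,dx\Big)^{1/2}(X+Y)^{1/2}.
$$
Absorbing $X$, and using $|\nabla p|\le3\omega$ in $B\cap\Omega$, we arrive at
\begin{equation}\label{local}
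\int_{\frac12B\cap\Omega}|\nabla p||\nabla z|^2\,dx\le C\int_{B\cap\Omega}\Big[\frac\omega{r^2}|z-\mu|^2+z^2+r\cD\Big]\,dx.
\end{equation}

For a small parameter $\theta$, put $r(x)=\theta\sigma(x)$ in cases (a) and (b), and $r(x)=\theta|\nabla p(x)|$ in case (c). The balls $B_{r(x)}(x)$ with $\nabla p(x)\ne0$ satisfy \eqref{goodball}. In the first two cases this follows from $\nabla p=3c\delta^{-1}\sigma^2\nabla d$, and in the third from the Lipschitz continuity of $\nabla p$. By Vitali's lemma, we can select among them balls $B_i$, of radii $r_i$, such that the $\frac1{10}B_i$ are disjoint and the $\frac12B_i$ cover $\{\nabla p\ne0\}\cap\Omega$. Since $r(\cdot)$ is $1/4$-Lipschitz for small $\theta$, intersecting balls have comparable radii, and the overlap of the $B_i$ is bounded in terms of $N$ alone. We add up \eqref{local} over these balls. The terms $r_i\cD$ contribute at most $C\theta\int_\Omega\cD\,dx$, with $C$ independent of $\theta$, and we fix $\theta$ so that $C\theta\le\eta$.

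In cases (a) and (b), $\omega/r^2$ is bounded, and we take $\mu=0$. By \eqref{collar}, the same works in case (c) for balls centered off $\Omega_{5\tau}$. The remaining balls lie in $\Omega_{4\tau}$ if $\theta$ is small. For them we let $\mu$ be the mean of $z$ in $B_i$, and use $\omega/r^2=1/(2\theta r)$ together with
$$
\frac1{r_i}\int_{B_i}|z-\mu|^2\,dx\le C\int_{B_i}\int_{B_i}\frac{|z(x)-z(x')|^2}{|x-x'|^{N+1}}\,dx'\,dx.
$$
The sum of these double integrals is at most $C[z]^2$.
\end{proof}

\begin{theorem}\label{flat}
In cases (a) and (b), problem \eqref{problem} with the data \eqref{data} has no optimal solution if $K$ is large enough.
\end{theorem}
\begin{proof}
In both cases $n=2s$, and $z^2\le C|z|^s$ because $z$ is uniformly bounded. Inserting Lemmas \ref{interpolation} and \ref{weighted} in \eqref{lower}, with $\eta$ small, gives
$$
J(v)-J(\bar v)\ge(K-C)\int_\Omega|z|^s\,dx.
$$
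As $z=0$ implies $v=\bar v$, Lemma \ref{reduction} applies for $K>C$.
\end{proof}

\section{Semidefinite gradient terms}
In case (c), the Hessian may control only $\partial_1z$, while a cubic term acts in the other directions. The choice $P\equiv0$ can then fail. To see why, let $N=3$, $\xi_0=0$, $c>0$, and suppose $a=\xi_1^2+\operatorname{Re}(\xi_2+i\xi_3)^3$ near the origin. If $S$ contains a ball, we can place in it a thin, elongated perturbation $z=r^2\chi(x_1)\phi(x_2/r,x_3/r)$ with $\cD=0$. It gains a quantity of order $r^5$ through the cubic term, and pays only $O(r^6)$, however large $K$ is.

The remedy is to perforate $S$ at all scales, so densely that every such needle runs into a region where Lemma \ref{switch} applies.

\begin{lemma}\label{cantor}
There is $P\in C^2(\R)$, $P\ge0$, for which the function $p$ in \eqref{defp} has the following properties.
\begin{enumerate}
\item The set $\{p=c\}$ has positive measure.
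\item For each $\Omega'\Subset\Omega$ there are $C,r_0>0$ such that, if $x\in\Omega'$ and $0<r\le r_0$, one can find $t\in[0,Cr^{3/4}]$ and a sign with $\pm\partial_1p\ge r$ in $B_r(x+te_1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\phi\in C_c^\infty(0,1)$ with $\phi\ge0$ and $\phi'(1/2)=1$. For small $\epsilon>0$, put
$$
P=\sum_{k\ge1}P_k,\quad P_k(t)=\epsilon^{15k}\sum_{j\in\mathbb Z}\phi\Big(\frac{t-j\epsilon^{6k}}{\epsilon^{7k}}\Big).
$$
We have $|P_k^{(i)}|\le C\epsilon^{(15-7i)k}$ for $i\le3$, so $P\in C^2$. The set $\{P\ne0\}$ meets a given bounded interval in measure at most $C\sum_k\epsilon^k$. Thus $\{x\in\Omega_\delta:P(x_1)=0\}$ has positive measure if $\epsilon$ is small, and $p=c$ there.

For $t_0\in\epsilon^{6k}\mathbb Z$ and $\rho=\epsilon^{7k}$, consider the second difference
$$
\Lambda g=g(t_0)-2g(t_0+\rho/2)+g(t_0+\rho).
$$
Then $\Lambda P_k'=-2\epsilon^{8k}$, whereas $|\Lambda P_j'|\le C\epsilon^{14k-6j}$ for $j<k$, and $|\Lambda P_j'|\le C\epsilon^{8j}$ for $j>k$. We fix $\epsilon$ so small that $|\Lambda P'|\ge\epsilon^{8k}$ for all $k$ and $t_0$.

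Given $x\in\Omega'$ and $k$ large, take $t_0\in[x_1,x_1+\epsilon^{6k}]$ as above. Apply $\Lambda$, along the line $x+\R e_1$, to
$$
\partial_1p=c(1+P)\partial_1p_0+cp_0P'.
$$
The first summand and $p_0$ are of class $C^{1,1}$, and $P'$ is Lipschitz. Therefore
$$
\Lambda(\partial_1p)=c\,p_0(t_0,x_2,\dots,x_N)\,\Lambda P'+O(\epsilon^{14k}).
$$
As $p_0$ is bounded away from zero near $\overline{\Omega'}$, we have $|\partial_1p|\ge\kappa_1\epsilon^{8k}$ at one of the three points involved, with $\kappa_1>0$ independent of $x$ and $k$. That point is $x+te_1$ with $0\le t\le2\epsilon^{6k}$. For small $r$, let $k$ be the largest integer such that $\kappa_1\epsilon^{8k}\ge(1+\|D^2p\|_{L^\infty})r$. Then $\pm\partial_1p\ge r$ in $B_r(x+te_1)$, and $t\le Cr^{3/4}$.
\end{proof}

The effect of the perforation is that one derivative in a single direction controls half a derivative in all of them.

\begin{proposition}\label{half}
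In case (c), for every $\eta>0$ there is $C_\eta$ such that
$$
[z]^2\le\eta\int_\Omega[\cD+|\partial_1z|^2]\,dx+C_\eta\int_\Omega z^2\,dx.
$$
\end{proposition}
\begin{proof}
Extend $z$ by zero, and put
$$
\mathcal E=\int_\Omega[\cD+|\partial_1z|^2+z^2]\,dx,\quad\cL_0=-DA(\xi_0):D^2.
$$
In $\Omega_\tau$, where $\nabla\bar y=\xi_0$,
\begin{equation}\label{frozen}
\cL_0z=w-Da(\xi_0)\cdot\nabla z-bz-R_a+\dv R_A.
\end{equation}
Let $\varphi_r$ be a standard radial mollifier supported in $B_r$, and $g_r=(\cL_0\varphi_r)*z$. For $x\in\Omega_{2\tau}$ and small $r$, Lemma \ref{cantor} provides a point $\tilde x=x+te_1$ with $0\le t\le\ell\equiv Cr^{3/4}$. The tube $\mathcal T=B_r+[0,\ell]e_1$ has measure at most $C\ell r^{N-1}$, and $x+\mathcal T\subset\Omega_\tau$.

Test \eqref{frozen} with $\psi=\varphi_r(\tilde x-\cdot)$. To the term in $w$ we apply Lemma \ref{switch}, with $\omega=r$ and $\int|\psi||\nabla\psi|\,dx\le Cr^{-N-1}$. In the other terms we move derivatives onto $\psi$, and use $\|\psi\|_{H^1}^2\le Cr^{-N-2}$. This gives
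$$
|g_r(\tilde x)|^2\le Cr^{-N-2}\int_{x+\mathcal T}[\cD+z^2+|\nabla z|^4]\,dx'.
$$
On the other hand,
$$
|g_r(x)-g_r(\tilde x)|^2\le\ell\int_0^\ell|(\cL_0\varphi_r)*\partial_1z|^2(x+t'e_1)\,dt'.
$$
The two right-hand sides do not involve $\tilde x$. We integrate them in $x$, and use $\|\cL_0\varphi_r\|_{L^1}\le Cr^{-2}$ and Lemma \ref{interpolation} with $s=2$, to obtain
$$
\int_{\Omega_{2\tau}}g_r^2\,dx\le C(\ell r^{-3}+\ell^2r^{-4})\,\mathcal E\le Cr^{-5/2}\mathcal E.
$$

Let $\chi\in C_c^\infty(\Omega_{3\tau})$ be equal to one in $\Omega_{4\tau}$. Since
$$
|(\cL_0\varphi_r)*(\chi z)-\chi g_r|(x)\le Cr^{-N-1}\int_{B_r(x)}|z|\,dx',
$$
we also have $\|(\cL_0\varphi_r)*(\chi z)\|^2_{L^2(\R^N)}\le Cr^{-5/2}\mathcal E$. At frequencies $1/(2r)\le|\nu|\le1/r$, the Fourier multiplier of this convolution is at least $\lambda\cos(1)/(4r^2)$. By Plancherel's theorem,
$$
\int_{1/(2r)\le|\nu|\le1/r}|\nu|\,|\widehat{\chi z}(\nu)|^2\,d\nu\le Cr^{1/2}\mathcal E.
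$$
Summing over $r=2^{-j}r_1$, $j\ge0$, and bounding the low frequencies trivially,
$$
[z]^2\le C\int_{\R^N}|\nu|\,|\widehat{\chi z}(\nu)|^2\,d\nu\le Cr_1^{1/2}\mathcal E+\frac C{r_1}\int_\Omega z^2\,dx.
$$
It remains to take $r_1$ small.
\end{proof}

\begin{theorem}\label{semi}
In case (c), problem \eqref{problem} with the data \eqref{data} has no optimal solution if $K$ is large enough.
\end{theorem}
\begin{proof}
By Lemma \ref{weighted} and the second inequality in Lemma \ref{interpolation}, \eqref{lower} becomes
$$
J(v)-J(\bar v)\ge\int_\Omega\Big[\frac12\cD+\kappa|\partial_1z|^2+(K-C)z^2\Big]\,dx-C[z]^2.
$$
Proposition \ref{half}, with $\eta$ small, gives $J(v)-J(\bar v)\ge(K-C')\int_\Omega z^2\,dx$. Lemma \ref{reduction} applies for $K>C'$.
\end{proof}

Cubically unstable pairs are those in case (a), and stable pairs are those in cases (b) and (c). The proof of Theorem \ref{main} is thus complete.

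\section{Some explicit non-linearities}
All three situations occur for real-analytic data with $\Sigma\ne\emptyset$. Take $f(u)=\tanh(u^3)$. The minimum $c$ of $u^2/(2f(u))$ over $u>0$ is positive and attained. Then $U(c)$ consists of $0$ and the minimizers, so $f(U(c))$ is not connected. By symmetry, $\pm c\in\Sigma$.

For $N=2$ and an integer $n\ge2$, define in polar coordinates $(\rho,\vartheta)$
$$
a_n(\xi)=\gamma(\rho)\cos n\vartheta,\quad\gamma(\rho)=\int_0^\rho\Big(\frac t{\sqrt{1+t^2}}\Big)^{n-1}dt.
$$
This function is Lipschitz. It is real-analytic, and vanishes to order exactly $n$ at the origin, because
$$
a_n(\xi)=\operatorname{Re}(\xi_1+i\xi_2)^n\int_0^1t^{n-1}(1+t^2|\xi|^2)^{(1-n)/2}\,dt.
$$
For $\rho>0$ we have $\gamma''>0$ and $\gamma<\rho\gamma'\le n\gamma$, so that
$$
\det D^2a_n=\frac{\gamma''(\rho\gamma'-n^2\gamma)}{\rho^2}\cos^2n\vartheta-\frac{n^2(\rho\gamma'-\gamma)^2}{\rho^4}\sin^2n\vartheta<0.
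$$
Hence all pairs with $\xi\ne0$ are quadratically unstable, and the single point $\xi=0$ decides the outcome. For $n=2$, there are optimal controls for all data in every $\cF_\alpha$. For the monkey saddle, $n=3$, this is so if and only if $\alpha>1/2$. For $n\ge4$, even quadratic tracking problems may have no solution.

Finally, let $N=3$. The term $a=a_3(\xi_2,\xi_3)$ belongs to the second situation in Theorem \ref{main}, so every quadratic tracking problem with a bounded target is solvable. The term $a=\sqrt{1+\xi_1^2}+a_3(\xi_2,\xi_3)$ belongs to the third, although its Hessian is nowhere definite and it has the same cubic part at the origin. It is for equations like this one that the perforated singular set of Lemma \ref{cantor} is used.

\end{document}
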